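# Sharp Bounds for Shared-Memory Leader Election under Bounded Contention, With and Without Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of solo executions of leader election for $n$ processors, assuming that no execution has more than $\kappa$ processors simultaneously poised to write to one register. We show that some processor, running alone from the initial configuration, must access $\Omega(\log n/\log 2\kappa)$ *distinct* registers. This gives a tight bound on remote memory references (RMRs) in the cache-coherent model. It answers a question of Alistarh, Gelashvili and Nadiradze, and removes the square root from a 1994 bound of Yang and Anderson.

For read/write registers we also find the leading constants. When $\kappa$ and $\log_\kappa n$ both grow, the optimal solo cost is asymptotically $2\log_\kappa n$ registers, $3\log_\kappa n$ cache-coherent RMRs, and $4\log_\kappa n$ steps. If only the number of different *values* poised on a register is bounded, by $\nu\le n$, then each of these three costs is $\Theta(\log n/(\log\nu+\log\log n))$. The lower bounds hold with probability 1 for randomized algorithms that never elect two leaders.

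## 1 Introduction

In leader election, each of $n$ asynchronous processors tries to return *win*, and at most one may succeed. Even the weakest version of the problem requires a processor that runs alone to win. The cost of this *solo execution* is what an algorithm pays when there is no competition.

Lamport's splitter [15, 16] has solo executions of four steps, but it allows all $n$ processors to be poised to write to the same register. Alistarh, Gelashvili and Nadiradze [4] studied algorithms in which this number, the *write contention*, never exceeds $\kappa$. Building on [18, 8], they proved that some solo execution takes at least $\lfloor\log_{2\kappa+4}n\rfloor$ steps, even with randomization. They also observed that a $\kappa$-ary tree of splitters is optimal up to a constant factor. They closed by asking whether such bounds extend to other cost metrics, in particular to remote memory references (RMRs).

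The difficult case is the cache-coherent (CC) model. There, a processor running alone can re-read a register for free, so a bound on steps says little. What is needed is a bound on the number of *distinct* registers accessed. Yang and Anderson [18] proved that this number is $\Omega(\sqrt{\log_\kappa n})$, against an upper bound of $O(\log_\kappa n)$. We know of no later improvement.

This paper closes that gap, and also determines the leading constant for large $\kappa$. We treat every cost measure that charges each accessed register a positive integer, depending on the sequence of reads and writes applied to it. Each such measure has an explicit constant $\gamma$, which for the usual measures is the cost of one splitter. If write contention is at most $\kappa$ and all solo executions cost at most $j$, we prove that

$$n\le(64\gamma)^j\,\kappa^{\lfloor j/\gamma\rfloor}.$$

A tree of splitters serves $\kappa^{\lfloor j/\gamma\rfloor}$ processors at this cost, so the exponent of $\kappa$ is exact. The table lists the consequences for read/write registers. Here $h=\lceil\log_\kappa n\rceil$, DSM stands for distributed shared memory, and unmarked logarithms have base 2.

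| Solo cost | Earlier lower bound | Our lower bound ($\kappa\ge1$) | Splitter tree ($\kappa\ge2$) |
|---|---|---|---|
| Distinct registers | $\Omega(\sqrt{\log_\kappa n})$ [18] | $2\log n/(\log\kappa+14)$ | $2h$ |
| RMRs, CC | $\Omega(\sqrt{\log_\kappa n})$ [18] | $3\log n/(\log\kappa+23)$ | $3h$ |
| RMRs, DSM | $\Omega(\log_\kappa n)$ [18] | $4\log n/(\log\kappa+40)$ | $4h$ |
| Steps | $\lfloor\log_{2\kappa+4}n\rfloor$ [4] | $4\log n/(\log\kappa+32)$ | $4h$ |

In the last row, our bound is an improvement only for large $\kappa$, where it recovers the missing factor of four. The $\Omega(\log n/\log2\kappa)$ bound on distinct registers also holds with arbitrary atomic operations, on any number of registers at once.

Earlier proofs advance all processors in rounds, and discard those that conflict. With caches, the number of conflicts grows from round to round, since a write can disturb everyone who has cached the register. We instead use induction on the cost that a processor spends on registers it shares with others. If many processors spend $\gamma$ on registers with few users, we pass to a subset in which those registers are private. Otherwise, those registers are too little to separate the processors, and many of them can be driven to write to registers with many users. There are few such registers, so the contention bound is violated.

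Finally, we consider the weaker assumption of Alistarh, Ellen and Fedorov [3], that at most $\nu$ different values are ever poised on one register. They proved a lower bound of $\Omega(\log n/(\log\nu+\log\log n))$ steps. We prove the same bound for distinct registers, and show that it is tight for solo executions from the initial configuration.

## 2 Related Work

Yang and Anderson [18] stated their results for mutual exclusion. Besides the bounds in the table, they obtained a logarithmic bound on distinct variables under bounded *access* contention, which also limits concurrent readers. Our result shows that no restriction on readers is needed. For steps, Attiya, Fich and Kaplan [9] proved $\Omega(\log n/(\log\kappa+\log\log n))$, and Attiya and Ellen [8] proved $\Omega(\log n/\log\kappa)$. The passage from deterministic to randomized algorithms in Section 6 is due to [4].

Alur and Taubenfeld [6] considered $b$-bit registers, for which $\nu\le2^b$. They showed that the solo number of distinct registers is $\Omega(\sqrt{\log n/(b+\log\log n)})$ and $O(\log n/b)$. Our second lower bound removes this square root as well.

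Some assumption on contention is necessary. Without one, Golab, Hendler and Woelfel [14] elect a leader with $O(1)$ RMRs. Alistarh and Ellen [2] give an obstruction-free algorithm in which a processor running alone from any reachable configuration takes $O(1)$ steps. Models that charge for contention instead of bounding it are studied in [12, 10].

Several ingredients of our proofs are known. Turán's theorem is the standard tool for discarding conflicts [18, 8, 4], and hiding processors by overwriting goes back to Burns and Lynch [11]. Lemma 2 is a quantitative form of Lamport's argument [15] that a fast algorithm needs the pattern "write $x$, read $y$, write $y$, read $x$". The helpers in Section 5 play the role of the clones in [13, 7], and grouping processors by the value they write appears in [3]. The algorithms in Section 7 are adaptations of known ones. Our contribution is the lower bounds.

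## 3 Model, Preliminaries, and Problem Statement

A set $\mathcal P$ of $n$ processors with distinct identifiers communicates through atomic read/write registers with fixed initial values. A *step* is one read or write, followed by local computation and possibly coin flips. A processor that has not returned is *poised* to take its next step. This includes processors that have not yet moved. Since constants matter here, we do not assume that reads and writes alternate.

An algorithm has *write contention* at most $\kappa$ if no reachable configuration has more than $\kappa$ processors poised to write to the same register. It has *value contention* at most $\nu$ if, in every reachable configuration, the poised writes to each register carry at most $\nu$ different values. A *solo execution* starts in the initial configuration and contains steps of only one processor.

**Definition 1 (Weak Leader Election [4]).** Processors may return *win* or *lose*, subject to two conditions.

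1. No execution has two processors that return *win*.
2. Every processor returns *win* in its solo execution (with probability 1, if the algorithm is randomized).

Our lower bounds need no other progress condition. They therefore apply to test-and-set, and to the entry section of a mutual exclusion algorithm. *Strong* leader election also requires that some processor wins whenever all participants return.

The *access word* of a register in a solo execution is the sequence of reads ($\mathsf R$) and writes ($\mathsf W$) applied to it. A word is a *check* if some $\mathsf W$ in it is followed later by an $\mathsf R$. It is a *gate* if it starts with $\mathsf R$ and contains a $\mathsf W$.

**Definition 2 (Cost Measure).** A cost measure is a function $c$ from nonempty words to positive integers. The cost of a solo execution is the sum of $c$ over the access words of the registers it accesses. We set

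$$\gamma=\min\{c(\omega):\omega\text{ is a check}\}+\min\{c(\omega):\omega\text{ is a gate}\}.$$

The main examples are as follows.

- **Distinct registers.** Here $c(\omega)=1$, and $\gamma=2$.
- **RMRs with write-back caches.** Here $c(\omega)=2$ for gates and $c(\omega)=1$ otherwise, so $\gamma=3$.
- **RMRs with write-through caches.** Here $c(\omega)$ is the number of writes, plus one if $\omega$ starts with a read. Again $\gamma=3$.
- **Steps.** Here $c(\omega)$ is the length of $\omega$, and $\gamma=4$.

In both CC measures, caches start empty and hold registers individually, a read miss fetches a read-only copy, and a writer keeps a valid copy. In the DSM model, each register is local to at most one processor, and each step on a non-local register is an RMR. We handle that model in Corollary 2.

In Sections 4 and 5 the algorithm is deterministic, and $e_p$ denotes the complete solo execution of $p$. We say that $p$ *uses* register $r$ if $e_p$ accesses $r$. For $Q\subseteq\mathcal P$, the *degree* $d_Q(r)$ is the number of members of $Q$ that use $r$. The register is *shared in $Q$* if $d_Q(r)\ge2$. The amount that $p$ *spends* on a set of registers is their contribution to the cost of $e_p$.

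## 4 Lower Bound for the Deterministic Solo Cost

We use the following form of Turán's theorem (see [5]).

**Theorem 1.** *A graph with $v\ge1$ vertices and $e$ edges has an independent set of size at least $v^2/(v+2e)$.*

Our main result is the following.

**Theorem 2.** *Fix a cost measure, and a deterministic weak leader election algorithm with write contention at most $\kappa\ge1$. If every solo execution has cost at most $j$, then*

$$n\le(64\gamma)^j\,\kappa^{\lfloor j/\gamma\rfloor}.$$

*In particular, some solo execution has cost at least $\gamma\log n/(\log\kappa+\gamma\log(64\gamma))$.*

For an integer $j$, call a set $Q\subseteq\mathcal P$ *$j$-cheap* if each of its members spends at most $j$ on the registers shared in $Q$. Let $N(j)$ be the largest size of a $j$-cheap set, so that $N(j)=0$ for $j<0$. Under the hypothesis of the theorem, $\mathcal P$ is $j$-cheap. It therefore suffices to bound $N(j)$.

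The first lemma shows that few processors can spend much on shared registers of low degree.

**Lemma 1.** *Let $Q$ be $j$-cheap, and let $i,u\ge1$ be integers. At most $2iu\,N(j-i)$ members of $Q$ spend $i$ or more on the registers $r$ with $2\le d_Q(r)\le u$.*

*Proof.* Let $V$ be the set of these members, and assume it is nonempty. Each accessed register costs at least 1. So each $p\in V$ can select at most $i$ registers, with degrees between 2 and $u$, on which it spends at least $i$ in total. Join $p$ by an edge to every other member of $V$ that uses a register selected by $p$.

This graph has at most $i(u-1)|V|$ edges. By Theorem 1, it has an independent set $I$ with

$$|I|\ge\frac{|V|}{1+2i(u-1)}\ge\frac{|V|}{2iu}.$$

Every register shared in $I$ is shared in $Q$. The registers selected by a member of $I$ are shared in $Q$ but not in $I$. Hence $I$ is $(j-i)$-cheap, and $|I|\le N(j-i)$. ∎

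The second lemma shows that a budget below $\gamma$ cannot keep processors apart. It is the only part of the proof that constructs an execution.

**Lemma 2.** *Let $Q\subseteq\mathcal P$, and let $H$ be a finite set of registers. Call a register* light *if it is shared in $Q$ and is not in $H$. For each integer $0\le\ell<\gamma$, at most $(\ell+2)^\ell(\kappa|H|+1)$ members of $Q$ spend $\ell$ or less on light registers.*

*Proof.* Let $G$ be the set of these members. Each $p\in G$ uses at most $\ell$ light registers. For each light register whose access word in $e_p$ is a gate, cut $e_p$ immediately before the first write to that register. This divides $e_p$ into *segments* $0,1,\dots,\ell$, where trailing segments may be empty.

For a light register $r$ used by $p$, let $\lambda_p(r)$ be the index of the segment containing $p$'s first write to $r$. If there is no such write, let $\lambda_p(r)=\infty$. Every read of $r$ in $e_p$ satisfies one of the following.

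**(A)** *If $p$ has not yet written to $r$, the read lies in a segment of index less than $\lambda_p(r)$.* This is clear if $\lambda_p(r)=\infty$. Otherwise the word of $r$ is a gate, so the first write to $r$ begins a new segment.

**(B)** *If $p$ has already written to $r$, the read lies in the same segment as $p$'s first write to $r$.* Otherwise a cut lies between the two steps. This cut comes after the first write to $r$, so it belongs to a light register $r'\ne r$. The word of $r$ is a check and the word of $r'$ is a gate. Then $p$ spends at least $\gamma>\ell$ on light registers, a contradiction.

Give each light register an independent, uniformly random label $\lambda(r)\in\{0,\dots,\ell,\infty\}$. Let $G'$ consist of those $p\in G$ that have $\lambda_p(r)=\lambda(r)$ for all the light registers they use. Each $p\in G$ qualifies with probability at least $(\ell+2)^{-\ell}$. We may therefore fix labels for which $|G'|\ge|G|/(\ell+2)^\ell$.

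We now run the members of $G'$ in phases $0,\dots,\ell$. In phase $k$ they take turns, each executing its segment $k$ without interruption. A processor is stopped permanently as soon as it is poised to write to a register in $H$.

We show by induction on the steps that every processor follows its solo execution. Consider a read of $r$ by $p$.

- If $r\in H$, nobody has written to $r$. The read returns the initial value, as it does in $e_p$.
- If $r$ is not shared in $Q$, only $p$ has accessed it.
- If $r$ is light and (A) applies, the read occurs before phase $\lambda(r)$. No member of $G'$ writes to $r$ before that phase, so $r$ has its initial value.
- If $r$ is light and (B) applies, only $p$ has moved since $p$ first wrote to $r$.

In each case, the read returns the same value as in $e_p$. At the end, each member of $G'$ has either won or is poised to write to a register in $H$. At most one has won, so $|G'|\le1+\kappa|H|$. ∎

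The third lemma bounds the number of registers of high degree. Simple double counting gives $j|Q|/L$ registers of degree above $L$. The factor $j$ would cost a $\log\log n$ term in the final bound, and we use Lemma 1 at every scale to remove it.

**Lemma 3.** *Let $Q$ be $j$-cheap, let $L\ge1$ be an integer, and let $H=\{r:d_Q(r)>L\}$. Then*

$$|H|\le\frac{\gamma|Q|}{L}+4\gamma S_j,\qquad\text{where}\quad S_j=\sum_{t\ge0}4^tN(j-\gamma-t).$$

*Proof.* Let each $r\in H$ divide one unit equally among its $d_Q(r)$ users in $Q$. Each $p\in Q$ lists the registers of $H$ that it uses, in nondecreasing order of degree. Let $x_i$ be the total amount that processors receive from the $i$th entries of their lists. Then $|H|=\sum_ix_i$. Each single payment is below $1/L$, so the indices $i<\gamma$ contribute at most $(\gamma-1)|Q|/L$.

Now let $i=\gamma+t$ with $t\ge0$, and put $u=2^{t+1}L$. If the $i$th entry of $p$ has degree at most $u$, then $p$ spends at least $i$ on shared registers of degree at most $u$. By Lemma 1, there are at most $2iu\,N(j-i)$ such processors. Every other processor receives less than $1/u$ from its $i$th entry, if it has one. Using $i\le\gamma2^t$, we get

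$$x_i\le\frac{2iu\,N(j-i)}{L}+\frac{|Q|}{u}\le4\gamma\,4^tN(j-\gamma-t)+\frac{|Q|}{2^{t+1}L}.$$

Summing over $t\ge0$ gives at most $4\gamma S_j+|Q|/L$, and the lemma follows. ∎

*Proof of Theorem 2.* Let $D=64\gamma$, $a=(\gamma+1)^{\gamma-1}$, and $U(j)=D^j\kappa^{\lfloor j/\gamma\rfloor}$. Since $D\ge32(\gamma+1)$, we have $D^{\gamma-1}\ge32^{\gamma-1}a\ge\gamma a$, and so

$$D^\gamma\ge64a\gamma^2.\tag{1}$$

We prove by induction on $j\ge0$ that

$$N(j)\le U(j).\tag{2}$$

For $j<\gamma$, Lemma 2 with $H=\emptyset$ and $\ell=j$ gives $N(j)\le(j+2)^j\le D^j$.

Let $j\ge\gamma$, and let $Q$ be $j$-cheap. Set $L=2a\gamma\kappa$ and $H=\{r:d_Q(r)>L\}$. The light registers are then those with degree between 2 and $L$. By Lemma 1, at most $2\gamma L\,N(j-\gamma)\le4a\gamma^2\kappa S_j$ members of $Q$ spend $\gamma$ or more on them. By Lemma 2 with $\ell=\gamma-1$, there are at most $a(\kappa|H|+1)$ other members. Substituting the bound of Lemma 3 gives

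$$|Q|\le4a\gamma^2\kappa S_j+\frac{|Q|}{2}+4a\gamma\kappa S_j+a.$$

Hence $|Q|\le2a+16a\gamma^2\kappa S_j$.

The induction hypothesis gives $\kappa N(j-\gamma-t)\le D^{-\gamma-t}U(j)$ for all $t\ge0$. As $D\ge8$, it follows that $\kappa S_j\le2D^{-\gamma}U(j)$. Thus

$$|Q|\le2a+32a\gamma^2D^{-\gamma}U(j).$$

By (1), and since $U(j)\ge D^\gamma$, each term on the right is at most $U(j)/2$. This proves (2), and with it the first claim. The second claim follows by taking logarithms. ∎

We record two extensions. For the first, allow a step to be any deterministic atomic operation on finitely many registers, whose behavior depends only on the processor's state and the contents of the registers it accesses. A processor is then poised to write to $r$ if its next step, applied in the current configuration, would write to $r$.

**Corollary 1.** *Consider a deterministic weak leader election algorithm with arbitrary atomic operations and write contention at most $\kappa$. If every solo execution accesses at most $j$ distinct registers, then $n\le(64\kappa)^j$.*

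*Proof.* Charge 1 for each accessed register, and repeat the proof with $\gamma$ replaced by 1. Lemmas 1 and 3 and the final induction are counting arguments, valid for any positive integer $\gamma$.

Lemma 2 is needed only for $\ell=0$, when the members of $G$ use no light registers. Run them one at a time, each until it wins or is poised to write to a register in $H$. Each register they use is either never written, or used by only one of them. So they all follow their solo executions, and a stopped processor remains poised to write to $H$. Hence $|G|\le\kappa|H|+1$. ∎

**Corollary 2.** *Suppose that each register is local to at most one processor, and that processors pay nothing for their local registers. Then the upper bounds on $n$ in Theorem 2 and Corollary 1 hold with an extra factor of $2j+1$. In particular, with read/write registers, some solo execution incurs at least $4\log n/(\log\kappa+40)$ RMRs in the DSM model.*

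*Proof.* Join $p$ to $q\ne p$ if $p$ uses a register local to $q$. There are at most $jn$ edges, so Theorem 1 gives an independent set $I$ of size at least $n/(2j+1)$. A register shared in $I$ is not local to any member of $I$. Thus $I$ is $j$-cheap, and (2) applies. The last claim follows by taking the step measure and using $2j+1\le4^j$. ∎

## 5 Lower Bound under Bounded Value Contention

We return to read/write registers, and now allow any number of poised writers.

**Theorem 3.** *Consider a deterministic weak leader election algorithm with value contention at most $\nu\ge1$. If every solo execution accesses at most $m\ge1$ distinct registers, then $n\le(12m^4\nu)^m$. Hence, under every cost measure, some solo execution costs $\Omega(\log n/(\log\nu+\log\log n))$.*

*Proof.* Cut each $e_p$ immediately before its first write to each register. This gives segments $0,\dots,m$, where trailing segments may be empty. For a register $r$ used by $p$, let $\lambda_p(r)\in\{1,\dots,m,\infty\}$ be the segment of $p$'s first write to $r$. Choosing random labels as in Lemma 2, we obtain a labeling $\lambda$ and a set $Q_0$ of at least $n/(m+1)^m$ processors, each agreeing with $\lambda$ on all registers it uses.

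Let $A_p^i$ be the set of registers written in segments $0,\dots,i$ of $e_p$, and let $v_p^i(r)$ be the value of $r$ after these segments. We construct sets $Q_0\supseteq\dots\supseteq Q_m$ and reachable configurations $C_0,\dots,C_m$, such that the following hold in $C_i$.

1. Each $p\in Q_i$ is in the state it has after segment $i$ of $e_p$.
2. No register with label greater than $i$ has been written.
3. For each $p\in Q_i$ and $r\in A_p^i$, either
   - (a) $r$ is not shared in $Q_i$ and holds $v_p^i(r)$, or
   - (b) $p$ has a *helper* for $r$, which is a processor outside $Q_i$ that is poised to write $v_p^i(r)$ to $r$.

   Different pairs $(p,r)$ have different helpers.

Segment 0 contains only reads, so we obtain $C_0$ by running it for every member of $Q_0$. Now suppose we have $Q_i$ and $C_i$, with $i<m$.

*Resuming processors.* To *resume* $p\in Q_i$ means to let each of its helpers perform its pending write, and then to run $p$ through a prefix of segment $i+1$. We claim that, if distinct members of $Q_i$ are resumed one after another from $C_i$, each follows its solo execution.

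By induction on the order, resuming an earlier processor $q$ has written only to registers in $A_q^{i+1}$. So when $p$'s turn comes, its registers of type (a) are intact, and its helpers restore those of type (b). If $p$ uses a register with label $i+1$, its first step overwrites that register. Registers with larger labels still have their initial values. This proves the claim.

*Supplying helpers.* If $r\in A_p^{i+1}$ is shared in $Q_i$, call the pair $(r,v_p^{i+1}(r))$ an *item* of $p$. Processor $p$ can *supply* a poised write for any one of its items, as follows. If its segment $i+1$ writes to $r$, we resume $p$ and stop it just before the last such write. Otherwise $r\in A_p^i$ and $v_p^{i+1}(r)=v_p^i(r)$. Since $r$ is shared, $p$ already has a helper poised to perform this write, and we do not resume $p$.

By the claim, distinct processors can supply one item each, with all the resulting writes poised at once. A processor has at most one item per register. The bound on value contention therefore implies that there are at most $\nu$ different items on each register.

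*Choosing $Q_{i+1}$.* Let $L=2m^2\nu$, and call a register *heavy* if its degree in $Q_i$ exceeds $L$. There are at most $m|Q_i|/L$ heavy registers. We maintain a *pool* of processors, initially $Q_i$. An item on a heavy register is *scarce* if at most $m$ members of the current pool have it. At any time, the number of pool members with a scarce item is at most

$$m\cdot\nu\cdot m|Q_i|/L=|Q_i|/2.$$

While the pool has more than $|Q_i|/2$ members, pick a member $p$ with no scarce item, and add it to $Q_{i+1}$. It has at most $m$ items on heavy registers, and each is held by at least $m$ other pool members. So we can appoint a different supplier from the pool for each of these items. Then remove from the pool $p$, its suppliers, and every processor that uses a non-heavy register used by $p$.

Each iteration removes at most $1+m+m(L-1)\le3m^3\nu$ processors. Therefore

$$|Q_{i+1}|\ge\frac{|Q_i|}{6m^3\nu}.$$

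*Constructing $C_{i+1}$.* First let all appointed suppliers supply their items. Then resume each member of $Q_{i+1}$ for its entire segment $i+1$. Conditions 1 and 2 follow from the claim.

For condition 3, take $p\in Q_{i+1}$ and $r\in A_p^{i+1}$. If $r$ is heavy, the supplied write is still pending, and provides the helper. These helpers lie outside $Q_{i+1}$, and are distinct because they come from distinct suppliers. If $r$ is not heavy, no other member of $Q_{i+1}$ uses it, since whichever was picked first would have removed the other. The register holds $v_p^{i+1}(r)$ at the end of $p$'s turn. Only members of $Q_{i+1}$ are resumed afterwards, so it keeps this value.

In $C_m$, all members of $Q_m$ have won, so $|Q_m|\le1$. Hence

$$n\le(m+1)^m(6m^3\nu)^m\le(12m^4\nu)^m.$$

It follows that either $m>\log n$, or $m\ge\log n/(\log\nu+4\log\log n+4)$. Every cost measure charges at least 1 per register, which gives the last claim. ∎

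## 6 Randomized Lower Bound

The argument of [4], which fixes the coins so as to minimize each solo execution, works for all of our costs.

**Theorem 4.** *The lower bounds of Theorems 2 and 3 and of Corollaries 1 and 2 extend to randomized weak leader election algorithms that satisfy the corresponding contention bound in every execution. In each case, there is a fixed processor whose solo execution costs at least the stated bound with probability 1.*

*Proof.* Costs are nonnegative integers, so each processor $p$ has a terminating solo execution $e_p$ of minimum cost. Resolve the coin flips of $p$ as in $e_p$ for as long as its local history agrees with $e_p$, and in any possible way thereafter.

Every execution of the resulting deterministic algorithm is an execution of the original one. It therefore solves weak leader election and obeys the contention bound. By the deterministic result, some $e_q$ costs at least the stated bound. By minimality, so does every terminating solo execution of $q$. An oblivious adversary need only run $q$ alone. ∎

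## 7 Complementary Upper Bounds

Part (a) below is the splitter tree of [4], padded to suit an arbitrary cost measure. Part (c) adapts the permutation-based conflict detector of Aspnes and Ellen [7] to single bits.

**Theorem 5.** *For each fixed cost measure, there are deterministic wait-free algorithms for weak leader election with:*

- *(a) write contention at most $\kappa$, registers of $\lceil\log\kappa\rceil$ bits, and solo cost $\gamma\lceil\log_\kappa n\rceil$, for any $\kappa\ge2$;*
- *(b) write contention 1 and solo cost $O(\log n)$;*
- *(c) value contention 1, one-bit registers, and solo cost $O(\log n/\log\log n)$.*

*Proof.* (a) Place the processors at distinct leaves of a $\kappa$-ary tree of height $\lceil\log_\kappa n\rceil$. Each internal node has registers $X$ and $Y$, with $Y$ initially 0. A processor arriving from child number $x$ does the following.

1. Write $x$ to $X$.
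2. Read $Y$, and lose if it is 1.
3. Write 1 to $Y$.
4. Read $X$, and lose if it is not $x$.

If it has not lost, it moves to the parent, or wins if the node is the root.

Assume inductively that at most one processor arrives from each child. If two processors pass the node, both perform line 2 before either performs line 3. So both perform line 1 before either performs line 4. The one that performed line 1 earlier then cannot read its own value, a contradiction. Thus at most one processor passes each node, and at most $\kappa$ enter it.

In a solo execution, a node costs $c(\mathsf{WR})+c(\mathsf{RW})$. This equals $\gamma$ for the four measures listed in Section 3. For a general measure, take a cheapest check and a cheapest gate. The check has two consecutive letters $\mathsf{WR}$, which we identify with lines 1 and 4. We identify the first $\mathsf W$ of the gate with line 3, and the preceding $\mathsf R$ with line 2. The remaining letters are performed, in order, as ignored reads and as extra writes of $x$ to $X$ or of 1 to $Y$. The correctness argument is unchanged, and a node now costs $\gamma$.

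(b) Use a binary tree with one flag for each child of each node. An arriving processor sets its own flag and reads the other, losing if that one is set. At most one processor passes each node, so each flag has at most one writer in any execution.

(c) Take the least $m$ with $m!\ge n$, so that $m=O(\log n/\log\log n)$. Use $m$ bits, initially 0, and assign each processor its own ordering of them. A processor visits the bits in its order. It reads each bit, loses if the bit is 1, and otherwise writes 1 to it. It wins after the last bit.

Suppose $p$ and $q$ both win. There are bits $x,y$ such that $p$ visits $x$ before $y$, while $q$ visits $y$ before $x$. Since $p$ reads 0 from $y$, it has written to $x$ before $q$ writes to $y$. Then $q$ reads 1 from $x$, a contradiction. ∎

For each fixed cost measure, the lower and upper bounds now match as follows.

- Under write contention $1\le\kappa\le n$, the optimal solo cost is $\Theta(\log n/\log2\kappa)$. It is $(\gamma+o(1))\log_\kappa n$ when $\kappa\to\infty$ and $\log_\kappa n\to\infty$.
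- If $n=\kappa^h$ and $\kappa\ge(64\gamma)^{\gamma h}$, the optimum is exactly $\gamma h$. Indeed, by Theorem 2, a smaller cost would give $n\le(64\gamma)^{\gamma h-1}\kappa^{h-1}<\kappa^h$.
- Under value contention $1\le\nu\le n$, the optimum is $\Theta(\log n/(\log\nu+\log\log n))$. For the upper bound, use (a) with $\kappa=\nu$ when $\nu\ge\log n$, and (c) otherwise. The same holds for $b$-bit registers, with $\nu=2^b$.

In particular, Theorem 2 becomes false if write contention is replaced by value contention. The exponent of $\kappa$ in Corollary 1 is also exact, as a $\kappa$-ary tree of hardware test-and-set bits shows.

The bounds under write and value contention are also attained, up to an additive constant, for randomized wait-free *strong* leader election. We use the weak algorithm as a fast path, in the manner of [15]. Its losers run the tournament of [1]. The winners of these two algorithms then meet in the two-processor election of [17], whose solo executions take $O(1)$ steps. If all participants return, one of them has reached this last election, so someone wins. Each added register has at most one writer in any execution, so both contention bounds are preserved. We make no such claim for linearizable test-and-set.

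Finally, consider RMRs in arbitrary executions. Golab, Hendler and Woelfel [14] solve strong leader election from reads and writes, for processors that do not crash, with $O(1)$ RMRs per processor in both the CC and DSM models. Place one instance at each node of a $\kappa$-ary tree. At most $\kappa$ processors enter each instance, so write contention is at most $\kappa$. Together with Theorem 2 and Corollary 2, this shows that the *worst-case* RMR complexity of crash-free leader election is $\Theta(\log n/\log\kappa)$ in both models, for $2\le\kappa\le n$.

## 8 Conclusion

Under either contention bound, caching reduces the optimal solo cost of leader election by only a constant factor. Under write contention $\kappa$, when $\kappa$ and $\log_\kappa n$ both grow, the splitter tree has the best leading constant simultaneously for registers, RMRs and steps.

For fixed $\kappa$, our bounds give the order of growth but not the leading constant, because of the factor $(64\gamma)^j$. Finding that constant remains open, even for $\kappa=1$. Our cost measures also charge for every non-local register that is read, so they do not give the trade-off between the number of reads and the number of writes.
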